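**Research Note**

Claude

*Autonomous unpublished manuscript*

# A short proof for the Geometric-DMCF algorithm for minimum cost flows

**KEYWORDS** Minimum cost-flow problem; Out-of-kilter; Scaling; Kilter diagram.

**Abstract.** Ghiyasvand (2016) introduced the Geometric-DMCF algorithm, a scaling out-of-kilter method with running time $O(m(m+n\log n)\log(nU))$. We give a short proof of its correctness and of this bound. The network is connected (otherwise its components are treated separately) and has $n$ nodes, $m$ arcs, real costs, and integer arc bounds of absolute value at most $U$. When every arc is listed in both directions, the five arc classes and the six length rules of the algorithm reduce to two quantities: the horizontal and the vertical distance from a point to one staircase. A single inequality then replaces the case analysis. The only outside result we use is Dijkstra's algorithm with Fibonacci heaps.

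## 1. Introduction

The out-of-kilter method of Fulkerson [1] and Minty [2] solves the minimum cost-flow problem by repairing one arc at a time. Edmonds and Karp [3] obtained a polynomial algorithm by scaling the capacities. With Fibonacci heaps [4], their approach takes $O(m(m+n\log n)\log U)$ time. Scaling versions of the out-of-kilter method are given by Lawler [5], Ciupală [6], and Ghiyasvand [7]. Much more elaborate techniques give almost-linear time for integer data [8], and a recent preprint announces near-linear expected time [9].

Shigeno et al. [10] relax the arc bounds by a parameter $\delta$, which is halved in each phase. Ghiyasvand [11] combined this framework with out-of-kilter steps and called the result the Geometric-DMCF algorithm. The main theorem of [11], Theorem 3.5 there, says that this algorithm solves the problem in time $O(m(m+n\log n)\log(nU))$. We reprove the theorem for the same algorithm, with any rule for choosing the out-of-kilter arc and the shortest path.

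Section 2 defines the two distances and proves the stopping criterion. Section 3.1 writes the algorithm in these terms, and Section 3.2 analyzes it. Section 4 concludes.

### 1.1. Contribution of this paper

The algorithm and the time bound are not new. Our contribution is the proof, which we compare with the two closest arguments known to us.

The proof in [11] sorts the arcs into five classes. Its central lemma has nine cases, three of which are left to analogy. It also relies on Hoffman's circulation theorem and on a stopping criterion quoted from [10]. Here the central lemma (Lemma 3.2) treats all classes at once, and neither quoted result is needed. The lemma also shows that arcs still waiting for repair do not get worse. The iteration count needs this fact, but the case analysis in [11] covers only in-kilter arcs.

The standard short route to a bound of this order is capacity scaling [3], as presented in [12, Section 10.2]. It concerns a different algorithm. That proof first removes the lower bounds and adds artificial arcs. In each phase it saturates some arcs, bounds the resulting node imbalances, and removes them by shortest-path augmentations. The proof below works on the given network, starts from zero, creates no imbalances, and has one kind of step in all phases. Lower bounds and negative costs need no separate treatment.

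Several ingredients are classical. The staircase comes from the kilter diagram [1,2], and the antisymmetric notation is that of Goldberg and Tarjan [13]. The principle that a shortest-path update of the potentials increases no kilter number appears, for feasible flows, in [12, Section 9.9]. The stopping criterion is due to [10]; we prove it by the usual rounding along fractional cycles (see, e.g., [14]). What we add is the reading of the lengths of [11] as vertical distances, in Eq. (3), and the short analysis that follows from it.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $D=(N,A)$ be a directed graph with $n\ge2$ nodes and $m\ge1$ arcs. As in [11], arcs are ordered pairs of nodes, so $m\le n^2$. Each arc $e$ has a real cost $c_e$ and integer bounds $l_e\le u_e$, and $U\ge1$ is the largest absolute value of a bound. Arithmetic operations take unit time. Unless stated otherwise, $D$ is connected when directions are ignored.

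For each arc $e=i\to j$, introduce a reverse copy $\bar e=j\to i$, whose own reverse is $e$. The arcs and their copies are called *darts*. We extend the data and every flow $x$ to darts by

$$x_{\bar e}=-x_e,\qquad c_{\bar e}=-c_e,\qquad l_{\bar e}=-u_e,\qquad u_{\bar e}=-l_e. \tag{1}$$

Thus, changing $x_e$ always changes $x_{\bar e}$ by the opposite amount.

A flow is a *circulation* if its values on the darts leaving any node sum to zero. The same then holds for the darts leaving any set of nodes. A circulation is *bounded* if $x_e\ge l_e$ for every dart, which by Eq. (1) includes the upper bounds. For node potentials $\pi$, the *reduced cost* of a dart $e=i\to j$ is $c^\pi_e=c_e-\pi_i+\pi_j$. Note that $c^\pi_{\bar e}=-c^\pi_e$.

**Theorem 2.1 (Dijkstra's algorithm [4]).** *Given dart lengths $\theta_e\in[0,\infty]$, the distances $d_i$ from a given node, and a shortest-path tree on the nodes at finite distance, can be computed in $O(m+n\log n)$ time. Every dart $e=i\to j$ satisfies $d_j\le d_i+\theta_e$, with equality on the tree.* ■

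### 2.2. Minimum cost-flow problem

The *primal problem* is to minimize $\sum_{e\in A}c_ex_e$ over bounded circulations. The *dual problem* is to maximize

$$g(\pi)=\sum_{e\in A}\min\{c^\pi_el_e,\;c^\pi_eu_e\}.$$

For each dart, define the nonincreasing step function

$$b_e(t)=\begin{cases}u_e,&t<0,\\ l_e,&t\ge0.\end{cases}$$

Given $x$ and $\pi$, we would like the point $(x_e,c^\pi_e)$ to lie in the staircase region $\{(y,t):y\ge b_e(t)\}$. The *shortfall* $s_e$ is how far the point must move to the right to reach this region. The *length* $\theta_e$ is how far it must move up:

$$s_e=\max\{0,\;b_e(c^\pi_e)-x_e\}, \tag{2}$$

$$\theta_e=\min\{t\ge0:\;b_e(c^\pi_e+t)\le x_e\}, \tag{3}$$

where $\min\emptyset=\infty$. Since $b_e(t)+b_{\bar e}(-t)\le0$ for all $t$, we have

$$s_e>0\ \Longrightarrow\ s_{\bar e}=0. \tag{4}$$

In particular, at most $m$ darts have positive shortfall. Also, directly from Eq. (3),

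$$\theta_e=\infty\ \text{ if } x_e<l_e,\qquad \theta_e\le\max\{0,-c^\pi_e\}\ \text{ if } x_e\ge l_e. \tag{5}$$

**Lemma 2.2.** *Let $x$ be a circulation and $\pi$ a potential with $s_e<1/m$ for every dart. Then $\pi$ is optimal, and $x$ can be rounded to an optimal integer circulation in $O(m^2)$ time.*

**Proof.** Keep $\pi$ fixed, and let $\Phi$ be the sum of all shortfalls. By Relation (4), $\Phi<1$.

Suppose that some arc has fractional flow. By conservation, no node meets exactly one such arc, so these arcs contain a cycle when directions are ignored. Vary the flow around this cycle, keeping each value between its floor and its ceiling. The $b_e$ are integers, so $\Phi$ is affine on this interval of flows. Move to an end of the interval at which $\Phi$ is no larger. This takes $O(m)$ time and makes one more arc integral. After at most $m$ moves, $\Phi$ is an integer less than 1, so every shortfall is zero.

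Now $x$ is bounded, and $x_e=u_e$ whenever $c^\pi_e<0$. The same statement for $\bar e$ gives $x_e=l_e$ whenever $c^\pi_e>0$. Every bounded circulation $z$ and every potential $\rho$ satisfy

$$\sum_{e\in A}c_ez_e=\sum_{e\in A}c^\rho_ez_e\ge g(\rho),$$

and the pair $(x,\pi)$ attains equality. Hence both $x$ and $\pi$ are optimal. ■

## 3. The Geometric-DMCF algorithm

### 3.1. The framework of the algorithm

**Algorithm 1.** Set $x:=0$, $\pi:=0$, and $\delta:=U$. While $\delta\ge1/m$, perform a *phase*: halve $\delta$ and run Procedure 1. Finally, return $\pi$.

**Procedure 1.** While some dart $f=w\to v$ has $s_f>\delta$, perform the following *iteration*.

1. Compute the lengths $\theta$ and the distances $d$ from $w$. If some $d_i=\infty$, report infeasibility and stop the algorithm.
2. Let $P$ be a shortest simple path from $w$ to $v$, and let $C$ be the closed walk consisting of $P$ and $\bar f$. Set $\pi:=\pi+d$.
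3. For each dart $e$ of $C$, decrease $x_e$ by $\delta$.

No dart occurs twice in $C$. The path $P$ may consist of $f$ alone, in which case the two changes in Step 3 cancel.

This is the algorithm of [11] in different notation. There, an arc $e$ is black if $s_e>0$, green if $s_{\bar e}>0$, and red otherwise. The out-of-kilter classes $B^+$ and $G^+$ consist of the arcs with $\delta<s_e\le2\delta$ and $\delta<s_{\bar e}\le2\delta$, respectively. We shall see that no shortfall ever exceeds $2\delta$. So choosing $f$ means choosing an arc of $B^+$ or the reverse of an arc of $G^+$.

The lengths also agree. If $s_e=0$, Eq. (3) gives $\theta_e=0$, which covers rules (12a), (13a), and (14) of [11]. If $s_e>0$, it gives $\theta_e=-c^\pi_e$ when $c^\pi_e<0$ and $x_e\ge l_e$, and $\theta_e=\infty$ otherwise. This is rule (13b) for a black arc and rule (12b) for the reverse of a green arc. Finally, Step 3 sends $\delta$ units against the direction of $P$, as in [11]. The colors play no further role.

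### 3.2. The analysis of Procedure 1

Step 3 changes the flow uniformly along a closed walk, so $x$ is always a circulation.

**Lemma 3.1.** *If Step 1 reports infeasibility, then there is no bounded circulation.*

**Proof.** Let $K$ be the set of darts going from a node at finite distance to a node at infinite distance. It is nonempty because $D$ is connected. Every $e\in K$ has $\theta_e=\infty$, so $x_e<l_e$ by Relation (5). A bounded circulation $z$ would therefore give

$$0=\sum_{e\in K}x_e<\sum_{e\in K}l_e\le\sum_{e\in K}z_e=0,$$

which is impossible. ■

**Lemma 3.2.** *Let $s$ and $s^*$ be the shortfalls before and after a completed iteration. Then*

$$s^*_e\le\max\{s_e,\delta\}\ \text{ for every dart } e,\qquad s^*_f\le\max\{s_f-\delta,\ \delta\}.$$

**Proof.** Write $\pi'=\pi+d$. For a dart $e=i\to j$, we have $c^{\pi'}_e=c^\pi_e+d_j-d_i$. Theorem 2.1, applied to $\bar e$ and to $e$, gives

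$$c^\pi_e-\theta_{\bar e}\ \le\ c^{\pi'}_e\ \le\ c^\pi_e+\theta_e, \tag{6}$$

with equality on the right when $e\in P$.

*Step 2 increases no shortfall.* An increase of $s_e$ requires $c^\pi_e\ge0>c^{\pi'}_e$ and $x_e<u_e$. The last inequality says that $x_{\bar e}>l_{\bar e}$, so $\theta_{\bar e}\le c^\pi_e$ by Relation (5). Then Relation (6) gives $c^{\pi'}_e\ge0$, a contradiction.

*After Step 2, every dart of $C$ has shortfall zero.* For $e\in P$, this follows from $c^{\pi'}_e=c^\pi_e+\theta_e$ and the definition of $\theta_e$. The shortfall of $\bar f$ was already zero by Relation (4), and it has not increased.

Step 3 lowers the flow only on darts of $C$, and by at most $\delta$. So these darts end with shortfall at most $\delta$, and no other shortfall increases. If $f$ is not in $C$, its flow rises by $\delta$, so $s^*_f\le\max\{s_f-\delta,0\}$. ■

**Theorem 3.3.** *On a connected network with real costs and integer bounds, the Geometric-DMCF algorithm returns an optimal potential or correctly reports infeasibility. It performs $O(\log(nU))$ phases and runs in time*

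$$O(m(m+n\log n)\log(nU)).$$

*In the feasible case, an optimal integer circulation is obtained within the same time.*

**Proof.** Initially, every shortfall is at most $U=\delta$. Each completed phase also ends with all shortfalls at most $\delta$, by the loop condition of Procedure 1. So, just after $\delta$ is halved, all shortfalls are at most $2\delta$. By Lemma 3.2, this bound persists throughout the phase, and each completed iteration removes $f$ from the set $\{e:s_e>\delta\}$ and adds no dart to it.

This set has at most $m$ members by Relation (4). Hence a phase has at most $m$ iterations, each taking $O(m+n\log n)$ time. There are at most $\lfloor\log_2(mU)\rfloor+1=O(\log(nU))$ phases.

A report of infeasibility is correct by Lemma 3.1. Otherwise, the algorithm ends with $s_e\le\delta<1/m$ for every dart, and Lemma 2.2 completes the proof. ■

**Remark.** A disconnected network is solved within the same bound by running the algorithm on each component. Connectivity is not stated in [11], but the test in Step 1 needs it. For example, take two disjoint directed triangles with $l=u=1$ on every arc. The first iteration finds nodes at infinite distance, although $x\equiv1$ is feasible.

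## 4. Conclusion

Each iteration of the Geometric-DMCF algorithm makes two moves. The vertical move changes the potentials, brings every dart of one closed walk into its staircase region, and increases no shortfall. The horizontal move sends $\delta$ units around that walk, which repairs the chosen dart and creates no new shortfall above $\delta$. For integer bounds, this proves the time bound $O(m(m+n\log n)\log(nU))$ of [11], which becomes $O(m(m+n\log n)\log n)$ when $U$ is polynomial in $n$.
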